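# A characterization of the limiting trade-offs between max-min fairness and throughput in directed networks with scaled demands

Claude

*Autonomous unpublished manuscript*

***Abstract*—The hybrid algorithm of Danna, Mandal and Singh maximizes throughput while giving every commodity at least a fraction $q$ of its max-min fair rate. It was evaluated by multiplying a barely routable demand matrix by a factor $\lambda\ge1$. We determine the possible outcomes of this experiment on directed networks of unrestricted size. On any bounded range of $\lambda$, a function of $(\lambda,q)$ is a uniform limit of the throughputs of networks if and only if it is continuous and obeys four explicit laws. Acyclic networks with equal capacities and a unique path per commodity suffice. As a consequence, the largest fraction of the optimal throughput that any algorithm with this fairness promise can guarantee is exactly $\min\{1-(\lambda-1)q,\ (1-q)/(\lambda-1)\}$ for $1<\lambda\le2$, and $1-q$ for $\lambda\ge2$. The networks can be chosen so that a given cap on each commodity's improvement removes almost the whole gain. We also construct networks with $O(n)$ commodities, each with one listed path, on which the throughput lost to max-min fairness swings $2^{n-1}$ times between at most 1% and at least 99% as $\lambda$ goes from 2 to 4. Detecting such a collapse is NP-hard.**

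## I. Introduction

An operator who shares bandwidth in a max-min fair way [2] may carry much less traffic than the network allows. Danna, Mandal and Singh [1] proposed a simple compromise. Their hybrid algorithm computes the max-min fair allocation and then maximizes throughput, subject to each commodity keeping a fraction $q$ of its fair rate.

To evaluate it, they scaled a demand matrix until it was barely routable, multiplied it by a further factor $\lambda$ of up to 4, and plotted the trade-off. At $\lambda=2$, full fairness cost 0.27% of the throughput on Abilene and 7.7% on the Google backbone. They found no simple statistic that accounts for the difference, and they left two questions open. One is how strongly the two objectives conflict, and on which networks. The other, prompted by commodities that received up to 8.1 times their fair rate, is whether improvements should be capped as well as losses.

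In this paper, we ask which outcomes of this experiment are possible at all. We call the throughput, as a function of $\lambda$ and $q$, the *trade-off surface* of the network. The hybrid algorithm is optimal under its fairness promise, so the surface bounds every algorithm that makes the same promise.

The closest earlier work concerns the price of fairness. Bertsimas, Farias and Trichakis bounded the loss caused by proportional and max-min fairness [3] and by $\alpha$-fairness [4]. Cao, Ding and Granot [5] made the bounds of [3] tight. These bounds depend on the number of users and their largest achievable utilities, and they allow an almost total loss when there are many users. They concern one feasible set, and involve neither a routable base demand nor the parameter $q$. Tang, Wang and Low [6] showed that a fairer allocation can have higher throughput and that added capacity can lower throughput. Afek, Mansour and Ostfeld [7] showed that max-min fair rates can be exponentially sensitive to perturbations, and bottleneck structures [8] describe how small perturbations propagate. Later solvers such as [9] compute exact or approximate fair allocations with fewer linear programs. For the hybrid algorithm itself, the only general guarantee we know is the fraction $1-q$ that follows from convexity.

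We prove four results.

- **The possible surfaces.** Every surface is continuous and obeys four laws (Theorem 1). Conversely, on a bounded range of $\lambda$, every continuous function that obeys them is a uniform limit of surfaces of directed networks (Theorem 2). This is the main result.
- **The exact guarantee.** We find the worst-case fraction of the optimal throughput for every $\lambda>1$ and $q$. For $0<q<1$, it exceeds $1-q$ exactly when $\lambda<2$. From $\lambda=2$ on, only continuity links the relative curves at different scaling factors (Corollaries 1 and 2).
- **Capping improvements.** Any possible surface can be approximated by a network on which a prescribed cap removes almost all the gain over max-min fairness (Theorem 2).
- **Small networks.** With one listed path per commodity, the cost of fairness can swing between almost nothing and almost everything exponentially often for $\lambda\in[2,4]$. Detecting a collapse in this range is NP-hard (Theorem 3).

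The form of Theorem 2 is inspired by the Sonnenschein–Mantel–Debreu theorem on excess demand functions [10]. We also borrow three standard devices: strict convexity to force unique paths [11], [12], the iterated tent map to create oscillations (see, for example, [13]), and the parking-lot network.

Section II fixes the notation and Section III proves the laws. Section IV contains the construction, and Section V derives the guarantees from it. Section VI treats small networks. Section VII lists what remains open.

## II. The hybrid algorithm and its trade-off surface

A network $\mathcal N$ consists of a directed graph with arc capacities, a finite set $C$ of commodities, and positive base demands $D=(D_d)_{d\in C}$. Let $F$ be the set of routable allocations. In the *arc formulation* a commodity may use all its paths, and in the *path formulation* only those on a given list. In both cases $F$ is a polytope, and it is *down-closed*: $0\le Y\le X\in F$ implies $Y\in F$.

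As in [1], the base demands are barely routable: $D\in F$, and $\mu D\notin F$ for $\mu>1$. We measure throughput in units of the total base demand, writing $|X|=\sum_dX_d/\sum_dD_d$.

For $\lambda\ge1$, let $F_\lambda=\{X\in F:X\le\lambda D\}$. An allocation $X\in F_\lambda$ is *max-min fair* if, whenever $Y\in F_\lambda$ and $Y_d>X_d$, some $d'$ has $Y_{d'}<X_{d'}\le X_d$. A nonempty compact convex set has exactly one such point, which is also its unique leximin maximum [14]. We denote it by $X^\lambda$. The trade-off surface is

$$T_{\mathcal N}(\lambda,q)=\max\{|X| : X\in F_\lambda,\ X\ge qX^\lambda\},\qquad 0\le q\le1. \tag{1}$$

Thus $T_{\mathcal N}(\lambda,0)$ is the optimal throughput and $T_{\mathcal N}(\lambda,1)$ is the max-min fair throughput. The *relative curve* at $\lambda$ is $q\mapsto T_{\mathcal N}(\lambda,q)/T_{\mathcal N}(\lambda,0)$.

We call a network *plain* if it is acyclic, all arcs have the same capacity, and each commodity has exactly one path from its source to its destination. On a plain network the two formulations coincide. We write $t^+=\max(t,0)$, and $\mathbf 1$ for the all-ones vector.

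## III. Four laws for the trade-off surface

### A. The laws

Fix $\Lambda>1$. Let $T$ be a real function on $[1,\Lambda]\times[0,1]$ and put $f(\lambda)=T(\lambda,0)$. We call $T$ *admissible* if the following hold.

- **(L1)** $f$ is concave and nondecreasing, and $f(\lambda)\le\lambda$.
- **(L2)** Each $T(\lambda,\cdot)$ is concave, nonincreasing and nonnegative, and $T(\lambda,1/\lambda)\ge1$.
- **(L3)** For $1<\lambda\le\mu\le\Lambda$ and $c=\lambda/\mu$,
$$T(\lambda,1-c)\ge c\,f(\mu).$$
- **(L4)** For $1<\lambda\le\mu\le\Lambda$ and $c=(\lambda-1)/(\mu-1)$,
$$T\big(\lambda,(1-c)/\lambda\big)\ge1-c+c\,f(\mu).$$

The first two laws imply $T(1,q)=1$ and $0\le T(\lambda,q)\le\lambda$. The last two connect different scaling factors. They say that if more demand would still raise the optimal throughput substantially, then a weak fairness promise is cheap at the current demand.

**Theorem 1:** The surface of every network is continuous and admissible.

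*Proof:* The optimal value of a bounded linear program is continuous in the right-hand side, on the set where the program is feasible. Let $\Sigma_k(X)$ be the sum of the $k$ smallest rates, which is a minimum of finitely many linear functions. The point $X^\lambda$ is the unique lexicographic maximizer of $(\Sigma_1,\Sigma_2,\dots)$ on $F_\lambda$. By induction on $k$, each $\Sigma_k(X^\lambda)$ is continuous in $\lambda$. By compactness and uniqueness, so is $X^\lambda$. Hence (1) is continuous.

Concavity in (L1) and (L2) follows from the convexity of $F$. Monotonicity, nonnegativity and $f(\lambda)\le\lambda$ are immediate. Since $D\ge X^\lambda/\lambda$, we have $T_{\mathcal N}(\lambda,1/\lambda)\ge1$.

Now let $Y\in F_\mu$ satisfy $|Y|=f(\mu)$. Take $a,b,c\ge0$ with $a+b+c=1$ and $b+c\mu=\lambda$, and put $q=a+b/\lambda$. The vectors $qX^\lambda$ and $bD+cY$ are both at most $\lambda D$. Both are also at most $aX^\lambda+bD+cY\in F$. Their coordinatewise maximum therefore lies in $F_\lambda$, so

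$$T_{\mathcal N}(\lambda,a+b/\lambda)\ge b+c\,f(\mu).$$

The case $b=0$ is (L3), and the case $a=0$ is (L4). ∎

The proof of the laws uses only $X^\lambda\in F_\lambda$. They therefore also hold with the importance weights and utility functions of [1].

Neither (L3) nor (L4) can be dropped. For $\Lambda=3$ and $f(\lambda)=\lambda$, they say that $T(\lambda,\cdot)=\lambda$ on $[0,(3-\lambda)/3]$ and on $[0,(3-\lambda)/(2\lambda)]$, respectively. The first interval is longer for $3/2<\lambda<3$, and the second for $\lambda<3/2$. Choose one of the two families of intervals. Let $T(\lambda,\cdot)$ equal $\lambda$ on the chosen interval and then fall linearly to $T(\lambda,1)=1$. This function obeys exactly three of the laws.

### B. Two properties of the laws

The last two laws add nothing once $f$ stops growing.

**Lemma 1:** Let $T$ satisfy (L1) and (L2), with $f$ constant on $[\Lambda_0,\Lambda]$. If (L3) and (L4) hold for $\mu\le\Lambda_0$, then $T$ is admissible.

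*Proof:* Each of the two laws says that a point $(1-c)W+c\,(0,f(\mu))$ lies on or below the graph of $T(\lambda,\cdot)$, where $W=(1,0)$ or $W=(1/\lambda,1)$. Let $\mu>\Lambda_0$ and $\mu'=\max(\lambda,\Lambda_0)$. The laws hold at $\mu'$, either by hypothesis or because $c=1$. Passing from $\mu'$ to $\mu$ keeps $f$ fixed and does not increase $c$, so it moves the point toward $W$. By (L2), the region on or below the graph is convex and contains $W$. ∎

The next lemma turns the laws into a dual certificate. The number $p$ will serve as a price on the demand constraints.

**Lemma 2:** Let $T$ be admissible and $1<\lambda\le\Lambda$. Let $L$ be a nonincreasing affine function with $L\ge T(\lambda,\cdot)$ on $[0,1]$. There is $p\in[0,1]$ such that $\ell=L-p\lambda$ satisfies

$$\ell\ge0\text{ on }[0,1],\qquad \ell(1/\lambda)\ge1-p,\qquad \ell(0)\ge f(\mu)-p\mu\ \ \forall\mu\in[1,\Lambda]. \tag{2}$$

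*Proof:* Call a number $p\ge0$ *valid* if $f(\mu)\le L(0)+p(\mu-\lambda)$ for all $\mu\in[\lambda,\Lambda]$. We exhibit three kinds of valid numbers.

- By (L3), $cf(\mu)\le cL(0)+(1-c)L(1)$, where $(1-c)/c=(\mu-\lambda)/\lambda$. So $L(1)/\lambda$ is valid.
- By (L4), $cf(\mu)\le cL(0)+(1-c)(L(1/\lambda)-1)$, where $(1-c)/c=(\mu-\lambda)/(\lambda-1)$. So $(L(1/\lambda)-1)/(\lambda-1)$ is valid.
- For $1\le\nu<\lambda$, the slope $(f(\lambda)-f(\nu))/(\lambda-\nu)$ is valid, by (L1) and $f(\lambda)\le L(0)$.

Let $p$ be the smallest valid number. Comparison with the first number gives $\ell(1)\ge0$, and hence $\ell\ge0$. Comparison with the second gives $\ell(1/\lambda)\ge1-p$. The last inequality of (2) holds for $\mu\ge\lambda$ by validity. For $\mu<\lambda$ it follows from comparison with the slope at $\nu=\mu$. The slope at $\nu=1$ is at most 1, so $p\le1$. ∎

## IV. Construction of a network with a prescribed surface

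### A. From polytopes to plain networks

We first show that it is enough to design a polytope. A *model* $(P,\kappa,\pi)$ consists of:

- a down-closed polytope $P\subset\mathbb R_{\ge0}^I$ with $\mathbf 1\in P$ and $\mu\mathbf 1\notin P$ for $\mu>1$;
- positive vectors $\kappa$ and $\pi$, with $\sum_i\pi_i=1$.

Let $P_\lambda=\{v\in P:v\le\lambda\mathbf 1\}$. A point $A\in P_\lambda$ is *fair* if, whenever $v\in P_\lambda$ and $v_i>A_i$, some $i'$ has $v_{i'}<A_{i'}$ and $\kappa_{i'}A_{i'}\le\kappa_iA_i$.

A network *expands* the model if its commodities split into groups $C_i$ with the following properties.

- Each member of $C_i$ has base demand $\kappa_i$, and $C_i$ holds a share $\pi_i$ of the total base demand.
- *Spreading:* if $v\in P$, the allocation $X_d=\kappa_iv_i$ ($d\in C_i$) is in $F$.
- *Averaging:* if $X\in F$, the vector $v_i=\sum_{d\in C_i}X_d/(\kappa_i|C_i|)$ is in $P$.

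The base demands of such a network are barely routable.

**Lemma 3:** Suppose $\mathcal N$ expands a model and $A$ is fair in $P_\lambda$. Then $X^\lambda$ is obtained by spreading $A$, and

$$T_{\mathcal N}(\lambda,q)=\max\{\pi\cdot v: v\in P_\lambda,\ v\ge qA\}.$$

Moreover, every $X\in F_\lambda$ with $X\le rX^\lambda$ has $|X|=\pi\cdot v$ for some $v\in P_\lambda$ with $v\le rA$.

*Proof:* Let $X$ be obtained by spreading $A$. Suppose that $Y\in F_\lambda$ has $Y_d>X_d$ for some $d\in C_i$, and that $Y_{d'}\ge X_{d'}$ whenever $X_{d'}\le X_d$. Averaging $Y$ gives $v\in P_\lambda$ with $v_i>A_i$, and with $v_{i'}\ge A_{i'}$ whenever $\kappa_{i'}A_{i'}\le\kappa_iA_i$. This contradicts the fairness of $A$, so $X=X^\lambda$. The other claims hold because spreading and averaging preserve the throughput and the stated bounds. ∎

A *resource system* has commodities $1,\dots,k$ and resources $R_1,\dots,R_J\subseteq\{1,\dots,k\}$ that cover them. Its constraints are $\sum_{d\in R_e}X_d\le c_e$. It is a network in the path formulation: use one arc per resource, and join the resources of each commodity by private connecting arcs to form its listed path. These connectors may create other paths. The next lemma removes them.

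**Lemma 4:** If a resource system with $k$ commodities and $J$ resources expands a model, then so does an acyclic network with $k(Jk^2)^2$ commodities, each of which has exactly one path. Every arc capacity is one of the $c_e$.

*Proof:* Let $M=Jk^2$, $\Gamma=(\mathbb Z/M\mathbb Z)^2$ and $u_d=(d,d^2)$. For every $e$ and $x\in\Gamma$, create an arc $(e,x)$ of capacity $c_e$ with its own two endpoints. For every $d$ and $a\in\Gamma$, create a commodity $(d,a)$ with the demand and group of $d$, and with its own source and destination. Its private connectors have capacity $\max_ec_e$. They lead from its source through the arcs $(e,a+eu_d)$ with $d\in R_e$, in increasing order of $e$, to its destination. The graph is acyclic.

Consider any path from the source of $(d,a)$ to its destination. It visits arcs $(e_1,x_1),\dots,(e_t,x_t)$, where $x_1=a+e_1u_d$ and $x_t=a+e_tu_d$. Put $w_i=e_{i+1}-e_i>0$. The connector from the $i$th arc to the next belongs to a copy of some commodity $d_i$, so $x_{i+1}-x_i=w_iu_{d_i}$. Summing gives

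$$\sum_iw_i(d_i-d)\equiv\sum_iw_i(d_i^2-d^2)\equiv0\pmod M.$$

Both sums have absolute value less than $M$, so both vanish. Hence $\sum_iw_i(d_i-d)^2=0$, and every $d_i$ equals $d$. Then $x_i=a+e_iu_d$ for all $i$, so every connector on the path belongs to $(d,a)$. The path is unique.

The arc $(e,x)$ carries exactly one copy of each $d\in R_e$, and the connector capacities are redundant. So copying a feasible allocation of the system gives a routable one. Conversely, summing the constraints of the arcs $(e,x)$ over $x$ shows that the average over copies of a routable allocation is feasible in the system. ∎

**Lemma 5:** Every model with rational $P$, $\kappa$ and $\pi$ is expanded by a plain network.

*Proof:* A full-dimensional rational down-closed polytope has the form $\{v\ge0:a_t\cdot v\le1\ \forall t\}$ for finitely many rational vectors $a_t\ge0$ [15]. Choose $c>0$ so that all the numbers $m_{ti}=ca_{ti}/\kappa_i$ are integers. Choose group sizes $|C_i|$ proportional to $\pi_i/\kappa_i$ and at least $\max_tm_{ti}$.

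For each $t$, and each way of choosing $m_{ti}$ members from every group $C_i$, create a resource of capacity $c$ shared by the chosen commodities. Since $P$ is bounded, these resources cover all commodities.

Spreading $v$ puts load $c\,a_t\cdot v$ on each resource of type $t$. For an arbitrary allocation with group averages $v$, the mean load of the resources of type $t$ is also $c\,a_t\cdot v$. So the system expands the model, and Lemma 4 applies. ∎

### B. The polytope

Let $T$ be continuous and admissible. We may assume that $\Lambda$ is rational. Otherwise we extend $T$ to a slightly larger rational endpoint by $T(\lambda,q)=T(\Lambda,q)$, and the extension is admissible by Lemma 1.

Fix $0<\varepsilon<1$ and $r\ge1$. Choose an integer $m$ so large that $\Delta=\Lambda/m$ satisfies $r\Delta\le\varepsilon$ and

$$|T(\lambda,q)-T(\lambda',q')|\le\varepsilon\quad\text{whenever }|\lambda-\lambda'|\le\Delta,\ |q-q'|\le2\Delta. \tag{3}$$

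Let $\lambda_j=1+j(\Lambda-1)/m$ for $0\le j\le m$, and let $Q=\{0,1/m,\dots,1\}$. The model has four kinds of coordinates.

- The *sensor* $z_0$ always gets its full demand in the fair allocation, so it records $\lambda$.
- The *selector* $z_1$ is served next. It forces the fair allocation to a point that we choose for this $\lambda$.
- The *tags* $y_1,\dots,y_m$ record which interval $[\lambda_{j-1},\lambda_j]$ contains $\lambda$. The promise made to tag $y_j$ limits the use of allocations meant for other intervals.
- The *payload* coordinates $x_1,\dots,x_m$ carry almost all the traffic.

We define generators $G_{j,s}$ for $0\le j\le m$ and $s\in Q$. Put $G_{0,s}=\mathbf 1$. For $j\ge1$, the coordinates of $G_{j,s}$ are

$$z_0=s\lambda_j,\qquad z_1=s\Big(1-\frac{\lambda_j^2-1}{\Lambda^2}\Big),$$

$$y_k=\begin{cases}s\lambda_j&k\in\{j,j+1\}\\ s\Delta&\text{otherwise,}\end{cases}\qquad x_i=\begin{cases}\lambda_j&i\le mT(\lambda_j,s)/\lambda_j\\ \Delta&\text{otherwise.}\end{cases}$$

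Let $P$ consist of the nonnegative vectors dominated by a convex combination of generators. It is a rational down-closed polytope containing $\mathbf 1$, and $z_1\le1$ on $P$.

Let $\kappa$ be $\Delta/\Lambda^3$ on the sensor, $\Delta$ on the selector, and 1 elsewhere. Let $\pi$ divide a total of $1-1/m$ equally among the payload coordinates, and $1/m$ equally among the others. Lemma 5 gives a plain network $\mathcal N$ that expands this model.

Write $\bar x(v)=\frac1m\sum_ix_i$. All coordinates on $P$ lie in $[0,\Lambda]$, so

$$|\pi\cdot v-\bar x(v)|\le\Delta\quad\forall v\in P. \tag{4}$$

Since $T(\lambda_j,\cdot)$ is nonincreasing with values in $[0,\lambda_j]$, for all $j$ and $s$ we have

$$sG_{j,1}\le G_{j,s}\le\lambda_j\mathbf 1,\qquad \bar x(G_{j,s})\ge T(\lambda_j,s)-\Delta. \tag{5}$$

### C. The fair allocation

Fix $\lambda\in[1,\Lambda]$. Write $\lambda=\theta\lambda_{j-1}+(1-\theta)\lambda_j$ with $j\ge1$ and $\theta\in[0,1]$, and put

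$$A=\theta G_{j-1,1}+(1-\theta)G_{j,1}.$$

By (5), $A\in P_\lambda$. Its coordinates $z_0$ and $y_j$ both equal $\lambda$.

**Lemma 6:** $A$ is fair in $P_\lambda$.

*Proof:* Let $\psi=(\lambda_{j-1}+\lambda_j)z_0+\Lambda^2z_1$ and $K=\Lambda^2+1+\lambda_{j-1}\lambda_j$. For all $k$,

$$\psi(G_{k,1})=K-(\lambda_k-\lambda_{j-1})(\lambda_k-\lambda_j).$$

Also $\psi(G_{k,s})=s\,\psi(G_{k,1})$ for $k\ge1$. So $\psi\le K$ on the generators, with equality only at the points $G_{j-1,1}$ and $G_{j,1}$.

Suppose $v\in P$ is at least $A$ in both $z_0$ and $z_1$. Let $u\ge v$ be a convex combination of generators. Then $\psi(u)\ge\psi(A)=K$, so equality holds. Thus $u$ lies on the segment from $G_{j-1,1}$ to $G_{j,1}$ and has $z_0=\lambda$. Hence $u=A$ and $v\le A$.

It follows that any $v\in P_\lambda$ that exceeds $A$ in some coordinate is below $A$ in $z_0$ or in $z_1$. It cannot exceed $A$ in $z_0$, which is already $\lambda$. If it exceeds $A$ in $z_1$, it must be below $A$ in $z_0$. Finally, $\kappa_iA_i$ is at most $\Delta/\Lambda^2$ for the sensor, lies in $[\Delta/\Lambda^2,\Delta]$ for the selector, and is at least $\Delta$ elsewhere. This is the order that fairness requires. ∎

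### D. The throughput

**Lemma 7:** $T_{\mathcal N}(\lambda,q)\ge T(\lambda,q)-3\varepsilon$.

*Proof:* Let $s$ be the least element of $Q$ with $s\ge q$, and let $v=\theta G_{j-1,s}+(1-\theta)G_{j,s}$. By (5), $v\in P_\lambda$ and $v\ge qA$. By (5) and (3), $\bar x(v)\ge T(\lambda,q)-\varepsilon-\Delta$. Now apply (4) and Lemma 3. ∎

For the opposite bound, we must show that mixing generators meant for different scaling factors does not help. This is where (L3) and (L4) are used.

**Lemma 8:** $T_{\mathcal N}(\lambda,q)\le T(\lambda,q)+5\varepsilon$.

*Proof:* Let $v\in P_\lambda$ satisfy $v\ge qA$. Take a convex combination with $v\le\sum_{k,s}\alpha_{k,s}G_{k,s}$. Define

$$\sigma_{k,s}=\begin{cases}1/\lambda_j&k=0\\ s&k\ge1,\ k\in\{j-1,j\}\\ 0&\text{otherwise,}\end{cases}\qquad \sigma=\sum_{k,s}\alpha_{k,s}\sigma_{k,s}\in[0,1].$$

The tag $y_j$ of $G_{k,s}$ is at most $\lambda_j\sigma_{k,s}+\Delta$. The tag $y_j$ of $v$ is at least $q\lambda\ge q\lambda_j-\Delta$. Therefore

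$$\sigma\ge q-2\Delta. \tag{6}$$

Let $L$ be any nonincreasing affine majorant of $T(\lambda_j,\cdot)$. Take $p$ and $\ell=L-p\lambda_j$ from Lemma 2, applied at $\lambda_j$. Consider the monotone linear functional

$$\Phi(v)=\int_p^1x_{\lceil m\omega\rceil}\,d\omega .$$

For $G_{k,s}$, the integrand is at most $\lambda_k$ when $\omega\le T(\lambda_k,s)/\lambda_k$, and equals $\Delta$ for larger $\omega$. Thus

$$\Phi(G_{k,s})\le\big(T(\lambda_k,s)-p\lambda_k\big)^++\Delta. \tag{7}$$

We claim that

$$\Phi(G_{k,s})\le\ell(\sigma_{k,s})+\varepsilon+2\Delta. \tag{8}$$

There are three cases, each using (2).

- If $k=0$, then $\Phi(\mathbf 1)=1-p\le\ell(1/\lambda_j)$.
- If $k\ge1$ and $k\in\{j-1,j\}$, then (3) and $p\le1$ give $T(\lambda_k,s)-p\lambda_k\le\ell(s)+\varepsilon+\Delta$. Since $\ell(s)\ge0$, (7) gives (8).
- Otherwise, $T(\lambda_k,s)-p\lambda_k\le f(\lambda_k)-p\lambda_k\le\ell(0)$. Since $\ell(0)\ge0$, (7) again gives (8).

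Every coordinate of $v$ is at most $\lambda\le\lambda_j$. Averaging (8) therefore gives

$$\bar x(v)\le p\lambda_j+\Phi(v)\le L(\sigma)+\varepsilon+2\Delta.$$

A continuous concave nonincreasing function on $[0,1]$ is the infimum of its supporting lines at interior points, and these lines are nonincreasing. The number $\sigma$ does not depend on $L$, so we may replace $L(\sigma)$ by $T(\lambda_j,\sigma)$. By (6), monotonicity and (3),

$$T(\lambda_j,\sigma)\le T\big(\lambda_j,(q-2\Delta)^+\big)\le T(\lambda,q)+\varepsilon.$$

With (4), this gives $\pi\cdot v\le T(\lambda,q)+2\varepsilon+3\Delta$. Lemma 3 completes the proof. ∎

**Theorem 2:** Let $\Lambda>1$. A function $T$ on $[1,\Lambda]\times[0,1]$ is a uniform limit of surfaces of directed networks if and only if it is continuous and admissible. In that case, for every $\delta>0$ and $r\ge1$, there is a plain network $\mathcal N$ such that, for all $\lambda\in[1,\Lambda]$:

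(a) $|T_{\mathcal N}(\lambda,q)-T(\lambda,q)|\le\delta$ for all $q\in[0,1]$;

(b) every $X\in F_\lambda$ with $X\le rX^\lambda$ has $|X|\le T(\lambda,1)+\delta$.

*Proof:* Continuity and the four laws pass to uniform limits, so they are necessary by Theorem 1. For sufficiency, run the construction with $\varepsilon\le\delta/5$. Lemmas 7 and 8 give (a).

For (b), let $v\in P_\lambda$ satisfy $v\le rA$. Let $\omega\le1$ be the larger of the two numbers $T(\lambda_k,1)/\lambda_k$ with $k\in\{j-1,j\}$. The payload coordinates of $A$ with $i>m\omega$ equal $\Delta$. Hence

$$\bar x(v)\le\lambda\omega+r\Delta\le T(\lambda,1)+\varepsilon+\Delta+r\Delta.$$

Now apply (4) and Lemma 3. ∎

Part (b) bears on the question of capping improvements. However much the surface says can be gained by lowering $q$, nearly all of that gain may require giving some commodities more than $r$ times their fair rate.

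## V. Tight guarantees for the hybrid algorithm

### A. One scaling factor

**Corollary 1:** Fix $\lambda>1$. A continuous function $g$ on $[0,1]$ is a uniform limit of relative curves at $\lambda$ if and only if it is concave, nonincreasing and nonnegative, with $g(0)=1$ and $g(1/\lambda)\ge1/\lambda$. In particular,

$$\inf_{\mathcal N}\frac{T_{\mathcal N}(\lambda,q)}{T_{\mathcal N}(\lambda,0)}=\begin{cases}\min\Big\{1-(\lambda-1)q,\ \dfrac{1-q}{\lambda-1}\Big\}&1<\lambda\le2\\[2mm] 1-q&\lambda\ge2,\end{cases} \tag{9}$$

and the infimum is the same over plain networks.

*Proof:* Necessity follows from (L1) and (L2). For sufficiency, take $\Lambda=\lambda$ and define, for $1\le\nu\le\Lambda$,

$$T(\nu,q)=\nu\,g\big((q-s_\nu)^+\big),\qquad s_\nu=\frac{\Lambda-\nu}{\Lambda-1}. \tag{10}$$

This function is continuous, $f(\nu)=\nu$, and each $T(\nu,\cdot)$ is concave, nonincreasing and nonnegative. Laws (L3) and (L4) evaluate $T(\nu,\cdot)$ at points no larger than $(\mu-\nu)/(\mu-1)\le s_\nu$, so both sides of each law equal $\nu$.

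It remains to check $T(\nu,1/\nu)\ge1$. Let $t=(1/\nu-s_\nu)^+$. Since $\Lambda-\nu\ge(\Lambda-\nu)/\nu$, we have $(\Lambda-1)t\le1-1/\nu$, and in particular $t\le1/\Lambda$. Concavity of $g$ on $[0,1/\Lambda]$ gives $g(t)\ge1-(\Lambda-1)t\ge1/\nu$.

So $T$ is admissible, with $T(\Lambda,\cdot)=\Lambda g$, and Theorem 2 applies. The smallest permitted $g$ is the least concave majorant of the points $(0,1)$, $(1/\lambda,1/\lambda)$ and $(1,0)$, which is (9). ∎

For example, at 10% overload the choice $q=0.9$ always retains 91% of the optimal throughput, where convexity alone gives 10%. At the same overload, $q=1$ can lose almost everything.

The graph of (9) is symmetric about the diagonal. The same formula is therefore the exact guarantee for the variant in [1] that fixes a fraction of the optimal throughput and maximizes $q$.

### B. Several scaling factors

**Corollary 2:**

(a) Let $\Lambda>2$ and let $g$ be continuous on $[2,\Lambda]\times[0,1]$. Suppose each $g(\lambda,\cdot)$ is concave, nonincreasing and nonnegative, with $g(\lambda,0)=1$. Then $g$ is a uniform limit of the functions $T_{\mathcal N}(\lambda,q)/T_{\mathcal N}(\lambda,0)$ of plain networks. This is false if 2 is replaced by any number in $[1,2)$.

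(b) Every continuous $\gamma:[1,\Lambda]\to[0,1]$ with $\gamma(1)=1$ is a uniform limit of the functions $T_{\mathcal N}(\lambda,1)/T_{\mathcal N}(\lambda,0)$ of plain networks.

*Proof:* (a) Concavity gives $g(\lambda,q)\ge1-q$, so $g(2,1/2)\ge1/2$. Define $T$ on $[1,2]$ by (10), with endpoint 2 and the curve $g(2,\cdot)$. Put $T=2g$ for $\lambda\ge2$. Then $f(\lambda)=\min(\lambda,2)$, and $T(\lambda,1/\lambda)\ge2(1-1/\lambda)\ge1$ for $\lambda\ge2$. By Lemma 1, $T$ is admissible, and Theorem 2 applies. For $\lambda<2$, the curve $1-q$ violates the necessary condition $g(1/\lambda)\ge1/\lambda$.

(b) Let $T(\lambda,\cdot)$ equal 1 on $[0,1/\lambda]$ and then fall linearly to $\gamma(\lambda)$ at $q=1$. This function is continuous, also at $\lambda=1$, because $\gamma(\lambda)\le T\le1$. Here $f=1$, so Lemma 1 applies with $\Lambda_0=1$. ∎

## VI. Oscillation and hardness on small networks

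The networks of Theorem 2 are large. We now show that the cost of full fairness can be erratic on small networks as well. The plan is to make the fair rates evaluate a Boolean formula on an assignment encoded by $\lambda$. Write $\gamma(\lambda)=T_{\mathcal N}(\lambda,1)/T_{\mathcal N}(\lambda,0)$.

### A. A program driven by the scaling factor

Let $\lambda\in[2,4]$ and $u_0=(\lambda-2)/2$. A *program* computes $u_1,\dots,u_s$, where each $u_i$ is the minimum of a list of terms $\beta-\alpha u_j$. Here $j<i$, and $\alpha,\beta$ are integers with $0\le\alpha\le6$ and $|\beta|\le3$. Negation is one step, so terms $\beta+\alpha u_j$ are also available.

Let $\varphi$ be a 3-CNF formula with variables $\xi_1,\dots,\xi_n$ and $k$ clauses. Put

$$t_1=u_0,\qquad t_{i+1}=\min(1,\,3t_i,\,3-3t_i)\in[0,1].$$

Give the literal $\xi_i$ the value $6t_i-3$, and its negation the value $3-6t_i$. The value of a clause is the largest value of its literals. Let $w$ be the minimum of 1 and all clause values, and let the output be $u_s=\max(0,w)$.

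Writing each maximum as a negated minimum gives a program with $s=O(n+k)$ steps. All its values lie in $[-3,3]$, and $u_s\in[0,1]$. It has three properties.

1. If $\varphi$ is unsatisfiable, then $u_s=0$ for all $\lambda$. Indeed, if $u_s>0$, then setting $\xi_i$ true exactly when $t_i>1/2$ satisfies $\varphi$.
2. If $\varphi$ is satisfiable, then $u_s=1$ for some $\lambda$. Take a satisfying assignment and let $t_n\in\{0,1\}$ be the value of $\xi_n$. Working backward, put $t_i=1-t_{i+1}/3$ if $\xi_i$ is true and $t_i=t_{i+1}/3$ otherwise. Every true literal then has value at least 1.
3. If $\varphi$ is the single clause $\xi_n$, then $u_s$ alternates between 0 and 1 along $2^{n-1}+1$ increasing values of $\lambda$. The same holds for $t_n$ by induction and continuity, since the map $t_i\mapsto t_{i+1}$ sends 0 and 1 to 0 and sends $1/2$ to 1. At these points $u_s=t_n$.

### B. The network

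Fix a rational $\varepsilon\in(0,1)$. Put $B_0=1$ and $B_i=9i$ for $i\ge1$. Let $B=B_s$, $N=\lceil10B/\varepsilon\rceil$ and $H=B+1+N$. We build a resource system as follows.

- Group $i$ has six commodities for $0\le i<s$, and group $s$ has $N$. The base demand is $1/2$ in group 0 and $(B_i+3)/2$ in group $i\ge1$.
- For each commodity $d$ of group $i\ge1$ and each term $\beta-\alpha u_j$ of $u_i$, one resource contains $d$ and $\alpha$ members of group $j$. Its capacity is $B_i+\alpha B_j+\beta$.
- There are $N$ payload commodities with base demand $H/2$. Each has a private resource of capacity $H$. Each also shares with all of group $s$ a resource of capacity $(N+1)(B+1)$. These shared resources form a parking lot.
- One extra commodity has base demand 1 and a private resource of capacity 1.

**Lemma 9:** The base demands are barely routable. For $\lambda\in[2,4]$, the max-min fair rate is $B_i+u_i$ in group $i$, $H-Nu_s$ for each payload commodity, and 1 for the extra commodity.

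*Proof:* The stated rate in group 0 is $\lambda/2$, its full demand. Every other rate is at most twice the base demand.

The constraint of the resource for a term reduces to $u_i\le\beta-\alpha u_j$. It holds, and it is tight for a minimizing term. Rates increase with the group index, so the member of group $i$ has the largest rate on that resource.

Each shared resource has load $N(B+u_s)+H-Nu_s=(N+1)(B+1)$, so it is saturated. Its payload commodity has the largest rate on it, since $H-Nu_s\ge B+1$. The extra commodity saturates its own resource.

Thus the allocation is feasible, and every commodity either gets its demand or has the largest rate on a saturated resource. Raising it would force down a rate that is no larger, so the allocation is max-min fair.

In the groups, the base demands are at most the rates above, because $(B_i+3)/2\le B_i-3$ for $i\ge1$. A shared resource has base load $(N(B+4)+B+1)/2\le(N+1)(B+1)$. Hence $D\in F$. The extra commodity rules out every larger multiple of $D$. ∎

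**Theorem 3:** Given a 3-CNF formula $\varphi$ with $n$ variables and $k$ clauses and a rational $\varepsilon\in(0,1)$, one can build a network with $O((n+k)/\varepsilon)$ commodities and one listed path per commodity, in time polynomial in the input size and $1/\varepsilon$, such that:

(a) if $\varphi$ is unsatisfiable, then $\gamma(\lambda)\ge1-\varepsilon$ for all $\lambda\in[2,4]$;

(b) if $\varphi$ is satisfiable, then $\gamma(\lambda)\le\varepsilon$ for some $\lambda\in[2,4]$;

(c) if $\varphi$ is the single clause $\xi_n$, then $\gamma$ is alternately at least $1-\varepsilon$ and at most $\varepsilon$ along $2^{n-1}+1$ increasing values of $\lambda\in[2,4]$.

For fixed $\varepsilon<1/2$, it is NP-hard to distinguish the behaviors in (a) and (b), in either formulation.

*Proof:* There are $6s+N+1\le2N$ commodities outside the payload, each with base demand at most $B$. Together they receive at most $8NB$. The payload alone can receive $NH\ge N^2$, and it never receives more than $NH$. By Lemma 9,

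$$u_s=0\ \Rightarrow\ \gamma\ge\frac{NH}{NH+8NB}\ge1-\frac{8B}{N}\ge1-\varepsilon,$$

$$u_s=1\ \Rightarrow\ \gamma\le\frac{8NB+N(B+1)}{N^2}\le\frac{10B}{N}\le\varepsilon.$$

The three properties of the program now give (a), (b) and (c), and hence hardness in the path formulation.

The resource system expands the model in which each commodity is its own group. Lemma 4 turns it into a network of polynomial size with unique paths, which has the same surface by Lemma 3. This gives hardness in the arc formulation. ∎

## VII. Conclusion and Future Work

On directed networks of unrestricted size, continuity and four laws describe the trade-off surfaces of the hybrid algorithm up to arbitrarily small error. They yield its exact worst-case guarantee, which benefits from a bound on the overload only below $\lambda=2$. The small losses measured in [1] must therefore come from further properties of those networks. By Theorem 3, unless P = NP, no polynomial-time test recognizes exactly the networks whose loss stays small throughout $2\le\lambda\le4$.

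Our constructions use long paths and very unequal demands, and we have not bounded the size of the networks in Theorem 2. It remains open which further laws appear when the number of hops or the ratio between demands is bounded. A second question is whether Theorem 2 holds for undirected networks with unrestricted routing. Our proof does not extend to that case, because the selector could take detours through capacity meant for the payload.
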